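\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\rep}[2]{#1^{[#2]}}

\title{\bfseries A nearly optimal Pandora's rule?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olszewski and Weber extended Pandora's rule to continuous, monotone, symmetric, submodular utilities $u$ of all the prizes found. They showed that it is always optimal only if $u$ is a function of the best prize plus an additive term. We determine how much of this survives, in the same class of utilities, when the rule need only be nearly optimal.

If the rule never loses more than $L$, however ties are broken, then on lists of $n$ prizes $u$ lies within $(2+o(1))L\ln n$ of a single utility of the special form. An example shows that the constant $2$ is best possible. We also find the exact worst case of the rule when $u$ is a concave function of the total prize, with slope tending to zero. It loses at most $1$ when $u=\ln(1+\sum x_i)$, and earns at least a fraction $1-\alpha$ of the optimum when $u=(\sum x_i)^\alpha$, $0<\alpha<1$. Neither bound can be improved.

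Finally, we settle Olszewski and Weber's conjecture that their theorem remains true when all reservation values are finite. It is false without a restriction on $u$, and true whenever $2u(y)-u(y,y)$ has no maximum. We characterize all the exceptions.
\end{abstract}

\section{Pandora's rule and what it can lose}

\subsection{Search when every prize counts}

An agent faces finitely many closed boxes. Opening box $i$ costs $c_i\ge0$ and reveals a prize $X_i\ge0$. The prizes are independent and their distributions are known. She opens boxes one at a time and stops when she likes. Weitzman \cite{Weitzman} proved that an agent who values only her best prize should follow a rule based on one reservation value per box.

Olszewski and Weber \cite{OW} let the agent value everything she finds. Her payoff is $u(S)$ less the costs paid, where $S$ is the list of prizes discovered. Throughout, a \emph{utility} is a function satisfying their standing assumption.

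\begin{assumption}
For every $k$, the function $u$ is continuous, symmetric, nondecreasing and submodular on $[0,\infty)^k$. Moreover $u(\varnothing)=0$ and $u(S,0)=u(S)$.
\end{assumption}

Submodularity means that $u(A\vee B)+u(A\wedge B)\le u(A)+u(B)$ for the componentwise maximum and minimum. Say that $B$ \emph{dominates} $S$ if it comes from $S$ by raising entries and appending new ones. In that case
\begin{equation}\label{sub}
0\le u(B,x')-u(B,x)\le u(S,x')-u(S,x)\qquad (x\le x').
\end{equation}
Write $m(x\mid S)=u(S,x)-u(S)$. Then $0\le m(x\mid B)\le m(x\mid S)\le u(x)$ if $B$ dominates $S$, and for all lists $A,B$,
\begin{equation}\label{add}
u(B,A)\le u(B)+\sum_{x\in A}m(x\mid B).
\end{equation}
We write $\rep xk$ for the list of $k$ copies of $x$, and put $\max\varnothing=0$.

An \emph{instance} is a finite collection of boxes with $Eu(X_i)<\infty$. Once $S$ has been found, the \emph{reservation value} of an unopened box is
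\[
x_i^*(S)=\min\{y\ge0:\ c_i\ge E\,m(X_i\mid S,y)\},
\]
or $\infty$ if no such $y$ exists. The expectation is nonincreasing in $y$, and continuous by dominated convergence. Reservation values can only fall as search proceeds. The \emph{generalized Pandora's rule}, or simply \emph{the rule}, opens a box of greatest reservation value so long as some reservation value is positive.

\begin{definition}
A utility $v$ is SPR (strongly Pandora's rule compatible) if
\[
v(S)=g(\max S)+\sum_{x\in S}f(x)
\]
for nondecreasing functions $f,g$ with $f(0)=g(0)=0$.
\end{definition}

Theorems 1 and 2 of \cite{OW} say that the rule is optimal on all instances if and only if $u$ is SPR.

\subsection{Measuring the loss}

SPR utilities form a narrow class: their additive term can be absorbed into the costs, which leaves Weitzman's problem. One may hope that a little tolerance would admit many more. Let $V$ be the optimal expected payoff of an instance and $W$ the expected payoff of the rule. Define the \emph{worst-case loss}
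\[
L(u)=\sup(V-W),
\]
where the supremum is over instances of all sizes and all ways of breaking ties.

\paragraph{Question 1.} \emph{How far from SPR can $u$ be if $L(u)$ is small?}

\medskip
The necessity proof in \cite{OW} uses boxes that are tied at reservation value $\infty$. In their Appendix D the authors conjecture that such boxes can be avoided, at least under mild restrictions on $u$. Call an instance \emph{regular} if every $x_i^*(\varnothing)$ is finite. Let $L_0(u)$ be the supremum of $V-W$ over regular instances, with ties broken in the way most favourable to the rule. Thus $L_0(u)\le L(u)$.

\paragraph{Question 2.} \emph{For which utilities is $L_0(u)=0$?}

\medskip
Both answers involve the overlap in value between a list $S$ and a further prize $M$. Put
\[
w_M(S)=u(S)+u(M)-u(S,M),\qquad h(y)=w_y(y)=2u(y)-u(y,y).
\]
By \eqref{sub}, $0\le w_M(S)\le u(S)$, and $w_M(S)$ is nondecreasing in both $M$ and $S$. So $h$ is continuous and nondecreasing. For an SPR utility $h=g$, and in Weitzman's problem $h(y)=y$.

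\subsection{Results and earlier work}

Section 2 gives a lower bound on the loss. If $L(u)$ is finite, then $u$ is within $(2+o(1))L(u)\ln n$ of one SPR utility on lists of $n$ prizes (Theorem \ref{lower}). When $h$ is unbounded, the same holds with $L_0$ in place of $L$.

Section 3 gives upper bounds on the loss for concave transformations of arbitrary utilities, provided that costly boxes have finite reservation values (Theorem \ref{concave}). In Section 4 we use the same method to show that the constant $2$ is optimal (Theorem \ref{sharp}). Section 5 answers Question 2 (Theorem \ref{exact}).

The closest work after \cite{OW} is that of Choi \cite{Choi}. He allows asymmetric payoffs and arbitrary index rules, and proves that gross substitutes is necessary for an index rule to be exactly optimal on all instances. Kleinberg, Waggoner and Weyl \cite{KWW} and Singla \cite{Singla} obtain approximation guarantees by running greedy algorithms on prizes capped at Weitzman's reservation values; see \cite{BC} for a survey. We know of no earlier quantitative version of the theorem of \cite{OW}.

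Our lower bounds develop two devices from \cite{OW}: boxes with sure prizes, and comparisons between orders of opening two-point boxes. Our upper bounds replace costs by random charges. That idea goes back to Weber \cite{Weber} and to \cite{KWW}, and is an information relaxation in the sense of Brown, Smith and Sun \cite{BSS}.

\paragraph{Example 1.}
Let $u(S)=\psi(\sum_{x\in S}x)$, with $\psi$ concave and increasing and $\psi(0)=0$. Here $x_i^*(S)=(x_i^*(\varnothing)-\sum_{x\in S}x)^+$. So the rule follows a fixed order, and stops when the total found reaches the next box's initial reservation value. It is shown in \cite{OW} that this problem is solved by a Pandora's rule when all prizes are $0$ or $1$.

For general distributions, Theorem \ref{concave} shows that with $\psi(z)=\sqrt z$ the rule earns at least half of the optimum. With $\psi(z)=\ln(1+z)$ its worst-case loss is exactly $1$. Yet $u(\rep1n)=\ln(1+n)$, while $v(\rep1n)$ is affine in $n\ge1$ for every SPR utility $v$. A bounded loss is therefore compatible with an unbounded distance from the SPR class.

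\section{Necessary conditions for near optimality}

In this section $\lambda$ denotes $L(u)$. If $h$ is unbounded, it may instead denote $L_0(u)$. We need three lemmas. The first finds the SPR utility with which $u$ should be compared. Define
\[
f(x)=\inf_S m(x\mid S)=\lim_{N\to\infty}m(x\mid \rep NN),\qquad
\tilde u(S)=u(S)-\sum_{x\in S}f(x),
\]
and
\begin{equation}\label{vdef}
v(S)=\tilde u(\max S)+\sum_{x\in S}f(x).
\end{equation}

\begin{lemma}\label{canonical}
The utility $v$ is SPR. If $S$ has $n\ge1$ entries and $x=\max S$, then
\[
0\le u(S)-v(S)\le \tilde u(\rep xn)-\tilde u(x).
\]
\end{lemma}

\begin{proof}
Take $B=\rep NN$ in \eqref{sub} and let $N\to\infty$. This gives $0\le f(x')-f(x)\le u(S,x')-u(S,x)$ for all $S$ and $x\le x'$. Thus $f$ is continuous and nondecreasing, and $\tilde u$ is nondecreasing in each entry. Also $f(0)=0$. Both claims follow, since $u(S)-v(S)=\tilde u(S)-\tilde u(\max S)$.
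\end{proof}

The second lemma lets us dictate the first moves of the rule. Its proof is in Appendix A.

\begin{lemma}\label{force}
Let boxes $1,\dots,n$ have sure prizes $a_i$ and costs $c_i\ge0$, and let $R(A)$ be the payoff from opening the set $A$. Fix $k\le n$. Suppose that for each $t\le k$, with $S=(a_1,\dots,a_{t-1})$, one of the following holds:
\begin{enumerate}[(i)]
\item $\inf_y m(a_t\mid S,y)>c_t$;
\item for some $y\ge0$, we have $m(a_t\mid S,y)>c_t$ and $m(a_i\mid S,y)\le c_i$ for all $i>t$.
\end{enumerate}
Then $\lambda\ge\max_A R(A)-\max_{A\supseteq\{1,\dots,k\}}R(A)$.
\end{lemma}

Now fix a prize $x$. We split $\tilde u(\rep xj)=\phi(j)+\beta(j)$, where
\[
\phi(j)=\lim_{M\to\infty}w_M(\rep xj),\qquad
\beta(j)=\lim_{M\to\infty}\bigl[u(\rep xj,M)-u(M)\bigr]-jf(x).
\]
The part $\phi$ is made redundant by one very large prize, and the part $\beta$ only by many. Both sequences start at $0$ and are nondecreasing. The third lemma, proved in Appendix B, comes from inducing the rule to pay for each part needlessly.

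\begin{lemma}\label{growth}
(a) For every $j$, $\beta(j)\le\lambda$.

(b) Let $0\le r<k$ be integers, and for $0\le j<k$ put
\[
\gamma_j=\max_{k<i\le6k}\frac{\phi(i)-\phi(k)}{i-1-j}.
\]
Then $\sum_{j=r}^{k-1}\gamma_j\le\lambda+\beta(k)-\beta(r)$.
\end{lemma}

\begin{theorem}\label{lower}
There are absolute constants $K_n$, with
\[
K_n\le1+3\lceil\log_2n\rceil\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{K_n}{\ln n}\le2,
\]
for which the following holds. Let $u$ satisfy Assumption 1. Let $\lambda=L(u)$, or let $h$ be unbounded and $\lambda=L_0(u)$. If $\lambda<\infty$, then the SPR utility \eqref{vdef} satisfies
\[
0\le u(S)-v(S)\le K_n\lambda
\]
for every $n\ge1$ and every list $S$ of $n$ prizes.
\end{theorem}

\begin{proof}[Proof of the first bound on $K_n$]
Let $x=\max S$. By Lemmas \ref{canonical} and \ref{growth}(a),
\begin{equation}\label{reduce}
0\le u(S)-v(S)\le\phi(n)-\phi(1)+\lambda .
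\end{equation}
Apply Lemma \ref{growth}(b) with $r=0$, and bound each $\gamma_j$ below by the term $i=2k$. Then
\[
[\phi(2k)-\phi(k)]\sum_{d=k}^{2k-1}\frac1d\le2\lambda .
\]
The sum is at least $\ln2>2/3$, so $\phi(2k)-\phi(k)\le3\lambda$. Taking $k=1,2,4,\dots$ gives
\begin{equation}\label{dyadic}
\phi(n)-\phi(1)\le3\lambda\lceil\log_2n\rceil .
\end{equation}
This proves the first bound. The second is proved in Appendix C.
\end{proof}

\paragraph{Remark.}
The case $L(u)=0$ is Theorem 1 of \cite{OW}. The logarithm disappears under their Assumption 2, which says that $m(x\mid S)$ is unchanged when an entry of $S$ that is at least $x$ is raised. For then $\tilde u(\rep xn)-\tilde u(x)=\beta(n-1)$, and so $0\le u-v\le\lambda$ on all lists.

\section{Sufficient conditions for near optimality}

We consider instances with the following property, which all regular instances have.

\paragraph{Condition F.} \emph{Every box of positive cost has a finite initial reservation value.}

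\medskip
Run the rule, with any way of breaking ties. Suppose that it opens $T$ boxes and finds $x_1,\dots,x_T$, in that order. Put $S_t=(x_1,\dots,x_t)$. For $t\le T$ let $y_t$ be the reservation value of the box chosen at step $t$, and put $y_{T+1}=0$. Define
\[
B_t=(S_{t-1},y_t),\qquad \mu_t=\min_{s\le t}u(B_s)\qquad(1\le t\le T+1).
\]
If $y_t=\infty$ we use the conventions $u(B_t)=\infty$ and $m(\cdot\mid B_t)=0$.

Let $\tau$ be the least $t\ge0$ with $u(S_t)\ge\mu_{t+1}$. This is a stopping time, because $\mu_{t+1}$ is known after $t$ steps. Also $\tau\le T$, because $u(B_{T+1})=u(S_T)$. When $\tau\ge1$, write $\mu=\mu_\tau$. By the minimality of $\tau$,
\begin{equation}\label{path}
u(S_{\tau-1})<\mu\le u(B_t)\qquad(1\le t\le\tau).
\end{equation}
In particular, for $t<\tau$ we have $u(S_t)<u(B_t)$, and hence $x_t<y_t$.

\begin{lemma}\label{dual}
Under Condition F, $V\le E\mu_{T+1}$. Furthermore, either $V=W=0$, or $\tau\ge1$ surely and
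\[
V\le E\nu,\qquad W\ge E(\nu-\Delta),
\]
where
\[
\nu=\min\{\mu,u(S_\tau)\},\qquad
\Delta=\sum_{t=1}^{\tau}m(x_t\mid B_t)-\bigl(u(S_\tau)-\mu\bigr)^+ .
\]
\end{lemma}

\begin{proof}
We may condition on any randomization. Run an arbitrary policy and the rule on the same prizes, and let $A$ be the set of boxes that the policy opens. Let $t_j$ be the step at which the rule opens box $j$, or $T+1$ if it never does. Let $C_j$ be the first list of least utility among $B_1,\dots,B_{t_j}$.

Neither procedure sees $X_j$ before deciding to open $j$. So $C_j$ and the event $\{j\in A\}$ are determined by the other prizes. Since $x_j^*(S_{t-1})\le y_t$ for all $t\le t_j$, the conditional mean of $m(X_j\mid C_j)$, given the other prizes, is at most $c_j$. The policy therefore earns at most
\begin{equation}\label{relax}
E\Bigl[u\bigl((X_j)_{j\in A}\bigr)-\sum_{j\in A}m(X_j\mid C_j)\Bigr].
\end{equation}
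Let $B_\rho$ be the first list of least utility among $B_1,\dots,B_{T+1}$; its utility is finite. If $t_j<\rho$ then $X_j$ is one of the entries of $S_{\rho-1}$. If $t_j\ge\rho$ then $C_j=B_\rho$. By monotonicity and \eqref{add}, the bracket in \eqref{relax} is at most $u(B_\rho)=\mu_{T+1}$. Hence $V\le E\mu_{T+1}$.

A box with positive reservation value has positive expected immediate gain. So $W\ge0$, and cutting the rule short at time $\tau$ cannot increase its expected payoff. Whether $\tau=0$ is determined in advance, and in that case $\mu_1=0$ and $V=W=0$. Otherwise $\mu_{T+1}\le\mu_{\tau+1}\le\nu$, which gives $V\le E\nu$.

Finally, the cost paid at step $t$ equals the conditional mean of $m(x_t\mid B_t)$, given the past. If $0<y_t<\infty$ this follows from continuity and the minimality of $y_t$. If $y_t=\infty$, both are zero by Condition F. Thus
\[
W\ge E\Bigl[u(S_\tau)-\sum_{t\le\tau}m(x_t\mid B_t)\Bigr]=E(\nu-\Delta).\qedhere
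\]
\end{proof}

\paragraph{Remark.}
If $u(S)=g(\max S)$, then the terms of $\Delta$ with $t<\tau$ vanish, and $m(x_\tau\mid B_\tau)\le(u(S_\tau)-\mu)^+$. So $\Delta\le0$, and the lemma recovers Weitzman's theorem.

\subsection{Application}

Let $\psi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi\not\equiv0$. Write $\psi'$ for its right derivative. If $U$ is a utility then so is $\psi\circ U$, since a nondecreasing concave function of a monotone submodular function is submodular.

\begin{theorem}\label{concave}
Let $U$ satisfy Assumption 1, let $\psi$ be as above, and let $u=\psi\circ U$.

(a) On every instance satisfying Condition F, and however ties are broken,
\[
V-W\le\sup_{z>0}z\psi'(z)\qquad\text{and}\qquad
W\ge\Bigl(1-\sup_{z>0}\frac{z\psi'(z)}{\psi(z)}\Bigr)V .
\]

(b) If $\psi'(z)\to0$ as $z\to\infty$, and $U(y)\to\infty$ as $y\to\infty$, then every instance satisfies Condition F.

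(c) If $\psi'(z)\to0$ and $U(S)=\sum_{x\in S}x$, then neither bound in (a) can be improved, even on regular instances with sure prizes. In particular $L(u)=L_0(u)=\sup_{z>0}z\psi'(z)$.
\end{theorem}

\begin{proof}
(a) We may assume $V>0$, and bound $\Delta$ on each path. If $\mu=\infty$ then $\Delta=0$. Otherwise let $z$ be the least value of $U(B_t)$ over $t\le\tau$ with $y_t<\infty$, so that $\mu=\psi(z)$. Put
\[
a=U(S_{\tau-1}),\qquad b=U(S_\tau)-a,\qquad \zeta=\min\{z,a+b\}.
\]
Then $a<z$ by \eqref{path}, and $\nu=\psi(\zeta)$. By submodularity of $U$ and concavity of $\psi$,
\[
m(x_t\mid B_t)\le\psi\bigl(z+U(S_t)-U(S_{t-1})\bigr)-\psi(z)\qquad(t\le\tau).
\]
The terms with $t<\tau$ therefore sum to at most $a\psi'(z)$, and
\begin{align*}
\Delta&\le a\psi'(z)+\psi(z+b)-\psi(\max\{z,a+b\})\\
&\le\psi'(z)\bigl[a+z+b-\max\{z,a+b\}\bigr]=\zeta\psi'(z).
\end{align*}
So $\Delta\le0$ if $\zeta=0$, and $\Delta\le\zeta\psi'(\zeta)$ otherwise. Both bounds now follow from Lemma \ref{dual}.

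(b) For each $x$ we have $m(x\mid y)\le\psi'(U(y))U(x)\to0$ as $y\to\infty$. By dominated convergence, $E\,m(X_i\mid y)\to0$.

(c) Fix $z>0$ with $\psi'(z)>0$. Take $k\ge2$ small boxes, each with prize $z/k$ and cost $(1-1/k)[\psi(z+z/k)-\psi(z)]$. Add a large box with prize $M$ and cost $\psi(z+M)-\psi(z)$. All costs are positive, so the instance is regular by (b).

While the total found is $s<z$, the small boxes have reservation value greater than $z-s$, and the large box has reservation value at most $z-s$. The rule thus opens all the small boxes. It then stops, since the large box has reservation value $0$. So $W\to\psi(z)-z\psi'(z)$ as $k\to\infty$. Opening only the large box earns $\psi(M)-\psi(z+M)+\psi(z)$, which tends to $\psi(z)$ as $M\to\infty$. Now vary $z$.
\end{proof}

For $\psi(z)=\ln(1+z)$ the first supremum is $1$. For $\psi(z)=z^\alpha$, $0<\alpha<1$, the second is $\alpha$. This proves the claims in Example 1. The same guarantees hold if the total is replaced by any utility that is unbounded on single prizes, such as the sum of the three best.

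\section{An extremal utility}

Example 1 shows that Theorem \ref{lower} needs a logarithm, but it leaves a factor of two undecided. To close the gap we keep the logarithmic value of many small prizes, and halve what the rule can be induced to waste on them. For $0<\eta<1$ define
\[
s(S)=\eta\sum_{x\in S}\min\{x,1\},\qquad
u_\eta(S)=\min_{\ell\ge\max S}\bigl[\ell+s(S)e^{-\ell}\bigr].
\]

\begin{theorem}\label{sharp}
The function $u_\eta$ satisfies Assumption 1, has unbounded $h$, and has $L(u_\eta)\le\frac12+4\eta$. For every SPR utility $v$,
\[
\liminf_{n\to\infty}\frac{|u_\eta(\rep1n)-v(\rep1n)|}{\ln n}\ge1 .
\]
\end{theorem}

The proof is in Appendix D. Letting $\eta\to0$, we see that the best constants in Theorem \ref{lower} satisfy $K_n\sim2\ln n$. This holds for both meanings of $\lambda$, and no other choice of SPR utility in place of \eqref{vdef} would improve it.

\section{Exact optimality with finite reservation values}

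If $h$ is unbounded, Theorem \ref{lower} already shows that $L_0(u)=0$ forces $u$ to be SPR. The full answer to Question 2 depends on where $h$ stops increasing. Let $\bar y$ be the least point at which $h$ attains its supremum, with $\bar y=\infty$ if there is none. Put $f_2(x)=u(x,x)-u(x)$.

\begin{theorem}\label{exact}
For a utility satisfying Assumption 1, the following are equivalent.
\begin{enumerate}[(i)]
\item $L_0(u)=0$.
\item The rule is optimal on every regular instance, however ties are broken.
\item For every list $S$ with at most one entry greater than $\bar y$,
\begin{equation}\label{form}
u(S)=h(\max S)+\sum_{x\in S}f_2(x).
\end{equation}
\end{enumerate}
If $h$ does not attain its supremum, these hold if and only if $u$ is SPR.
\end{theorem}

The proof is in Appendix E. The last sentence establishes the conjecture of \cite{OW}, with an explicit mild restriction. Some restriction is needed, as the next example shows.

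\paragraph{Example 2.}
Let $u(S)=x_{(1)}+(x_{(2)}-1)^+$, where $x_{(1)}\ge x_{(2)}$ are the two greatest prizes. If $N_t$ is the number of prizes exceeding $t$, then
\[
u(S)=\int_0^1\min\{N_t,1\}\,dt+\int_1^\infty\min\{N_t,2\}\,dt,
\]
so Assumption 1 holds. Here $h(y)=\min\{y,1\}$, $\bar y=1$ and $f_2(x)=(x-1)^+$. Condition (iii) holds, so the rule is optimal on all regular instances. But $u(2)$, $u(2,2)$ and $u(2,2,2)$ equal $2$, $3$ and $3$, so $u$ is not SPR. This also shows that the hypothesis on $h$ cannot be dropped from the $L_0$ version of Theorem \ref{lower}.

\section{Conclusions}

Theorem \ref{lower} belongs to the tradition of stability results begun by Hyers \cite{Hyers}, in which approximate solutions of an equation are shown to lie near exact ones. For Pandora's rule the distance can grow with the number of prizes, at a rate that we have determined asymptotically.

Theorem \ref{concave} may be compared with guarantees for maximizing a monotone submodular function less an additive cost. For sure prizes, Harshaw et al.\ \cite{HFWK} guarantee $(1-1/e)$ times the utility of an optimal set, less its whole cost. That quantity can be negative when the optimum is positive. Our bounds need a more special utility, but they concern the net payoff and allow random prizes.

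We have not characterized the utilities with $L(u)<\infty$. Logarithmic closeness to SPR is not sufficient. For example, $u(S)=\ln(1+\sum_{x\in S}\min\{x,1\})$ is within $\ln(1+n)$ of the zero utility. But at $x=1$ it has $\beta(j)=\ln(1+j/2)$, so $L(u)=\infty$ by Lemma \ref{growth}(a). The same example shows that Condition F cannot be dropped from Theorem \ref{concave}(a).

\section*{Appendix}
\appendix

Sections A--C complete the proof of Theorem \ref{lower}. Sections D and E prove Theorems \ref{sharp} and \ref{exact}. Both the lower bound and the extremal example use the function
\[
\sigma(\theta)=e^\theta(1-\theta),\qquad \sigma'(\theta)=-\theta e^\theta,
\]
which decreases from $1$ to $0$ on $[0,1]$.

\section{Proof of Lemma \ref{force}}

Under (i), box $t$ has reservation value $\infty$ at $S$. Under (ii), its reservation value exceeds $y$ and those of the later boxes do not. So the rule may begin with boxes $1,\dots,k$, which proves the lemma for $\lambda=L(u)$.

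Now suppose that $h$ is unbounded and $\lambda=L_0(u)$. We give each box a very small chance of a very large prize. This will make the instance regular and the order of opening strict.

For small $\epsilon>0$, put $r_i=\epsilon^{2(n+1-i)}$ and $p_i=r_i/(1+r_i)$. Choose $Z>\max_i a_i$ with $h(Z)\ge\epsilon^{-2n-1}$. The new box $i$ contains $Z$ with probability $p_i$, and $a_i$ otherwise. It costs $(1-p_i)c_i+p_iu(Z)$. Given a list $B$, its expected marginal utility less its cost is $(1-p_i)e_i(B)$, where
\[
e_i(B)=m(a_i\mid B)-c_i-r_iw_Z(B).
\]
Since $r_iw_Z(Z)=r_ih(Z)\ge1/\epsilon$, we have $e_i(Z)<0$ for small $\epsilon$. So the new instance is regular.

Fix $t\le k$ and $S=(a_1,\dots,a_{t-1})$. We claim that for small $\epsilon$ there is a $y\ge0$ with
\begin{equation}\label{sep}
e_t(S,y)>0\ge e_i(S,y)\qquad\text{for all }i>t .
\end{equation}
Under (ii) the given $y$ will do, because $0\le w_Z(S,y)\le u(S,y)$ and $r_t\to0$. Under (i), note that
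\[
w_Z(S,0)\le u(S)<\epsilon/r_t\le h(Z)\le w_Z(S,Z).
\]
By continuity we can choose $y$ with $w_Z(S,y)=\epsilon/r_t$. Then $e_t(S,y)\ge\inf_{y'}m(a_t\mid S,y')-c_t-\epsilon>0$, while $e_i(S,y)\le u(a_i)-1/\epsilon<0$ for $i>t$. This proves \eqref{sep}. Hence, if no box contains $Z$, the rule begins with boxes $1,\dots,k$ however ties are broken.

It remains to compare payoffs. The decision to open a box is independent of its contents. So expected payoffs are unchanged if box $i$ is charged $c_i$ when it yields $a_i$, and $u(Z)$ when it yields $Z$. With these charges, opening $A$ pays $R(A)$ if no box contains $Z$. That event has probability tending to $1$ as $\epsilon\to0$.

On the complementary event, every policy gets at most $u(a_1,\dots,a_n)$, by \eqref{add}. The policy that opens a fixed set $A$, but stops on finding $Z$, gets at least $-\sum_ic_i$. Neither bound depends on $\epsilon$. Therefore
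\[
V\ge\max_AR(A)-o(1),\qquad W\le\max_{A\supseteq\{1,\dots,k\}}R(A)+o(1),
\]
uniformly over ways of breaking ties. Let $\epsilon\to0$. \qed

\section{Proof of Lemma \ref{growth}}

Put $b_j=\inf_ym(x\mid\rep xj,y)$. This sequence is nonincreasing, and $\beta(j+1)-\beta(j)=b_j-f(x)\ge0$. In both parts we take $k$ boxes with sure prize $x$, numbered $j=0,\dots,k-1$, and force the rule to open them first.

\paragraph{Part (a).}
Once $b_j=0$ the sequence $\beta$ stays constant. So it suffices to bound $\beta(k)$ when $b_{k-1}>0$. Give box $j$ the cost $b_j-\delta$, where $0<\delta<b_{k-1}$. Add $N$ free boxes with sure prize $N$. Condition (i) of Lemma \ref{force} holds for each of the first $k$ boxes.

Among sets containing those $k$ boxes, the set of all boxes is best. Comparing it with the set of free boxes, and using \eqref{add}, we get
\[
\lambda\ge\sum_{j<k}(b_j-\delta)-k\,m(x\mid\rep NN).
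\]
Let $N\to\infty$ and $\delta\to0$ to obtain $\lambda\ge\beta(k)$.

\paragraph{Part (b).}
If $\phi(6k)=\phi(k)$, all $\gamma_j$ vanish and there is nothing to prove. Otherwise $0<\gamma_0<\dots<\gamma_{k-1}$. Give box $j$ the cost
\[
c_j=f(x)+\gamma_j-\delta,
\]
where $\delta\in(0,\gamma_0)$ avoids the finitely many values for which some $c_j=b_j$. Add a last box with sure prize $M$ and cost $m(M\mid\rep xk)$. Take $M$ so large that
\[
w_M(\rep xi)-w_M(\rep xk)>\phi(i)-\phi(k)-\delta\qquad(k<i\le6k).
\]
We claim that for $j<k$ and $y\ge0$,
\begin{equation}\label{claim}
w_M(\rep xj,y)\le w_M(\rep xk)\quad\Longrightarrow\quad m(x\mid\rep xj,y)>c_j .
\end{equation}
The hypothesis holds at $y=x$, and the conclusion at $y=x$ implies the conclusion at all smaller $y$. So we may assume $y\ge x$. Let $i$ attain the maximum defining $\gamma_j$, and put $d=i-1-j\ge1$. Then
\begin{align*}
d\,m(x\mid\rep xj,y)&\ge u(\rep x{i-1},y)-u(\rep xj,y)\\
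&=w_M(\rep x{i-1},y)-w_M(\rep xj,y)+u(\rep x{i-1},y,M)-u(\rep xj,y,M)\\
&\ge w_M(\rep xi)-w_M(\rep xk)+d f(x)\\
&>d\gamma_j-\delta+d f(x)\ \ge\ dc_j ,
\end{align*}
which proves \eqref{claim}.

We now check the hypothesis of Lemma \ref{force} for box $j$. If $b_j>c_j$ then (i) holds. If $b_j<c_j$, let $y^*$ be the least $y$ with $m(x\mid\rep xj,y)\le c_j$. By \eqref{claim}, $w_M(\rep xj,y^*)>w_M(\rep xk)$. Hence $y^*>0$ and
\[
m(M\mid\rep xj,y^*)<m(M\mid\rep xk).
\]
Also $m(x\mid\rep xj,y^*)<c_{j'}$ for $j<j'<k$. These strict inequalities persist for $y$ slightly below $y^*$, and such a $y$ satisfies (ii).

Both sets containing the first $k$ boxes pay $u(\rep xk)-\sum_{j<k}c_j$. Compare them with the set made up of the last box and the boxes $j<r$. Lemma \ref{force} gives
\[
\lambda\ge\sum_{j=r}^{k-1}c_j-\bigl[u(\rep xk,M)-u(\rep xr,M)\bigr].
\]
As $M\to\infty$ the bracket tends to $\beta(k)-\beta(r)+(k-r)f(x)$. Letting $\delta\to0$ completes the proof. \qed

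\section{Proof of Theorem \ref{lower}}

It remains to show that $\limsup K_n/\ln n\le2$. We choose a different $i$ for each $j$ in Lemma \ref{growth}(b), and then average over scales.

Extend $\phi$ and $\beta$ to $[0,\infty)$ by rounding the argument down. Fix $\epsilon\in(0,\frac12)$, and put
\[
\sigma_1=\sigma(1-\epsilon),\qquad\sigma_2=\sigma(\epsilon),\qquad\kappa_0=1/(1-\sigma_2)>1 .
\]
For a real number $\kappa\ge\kappa_0$, let $k=\lfloor\kappa\rfloor$ and $r=\lfloor\sigma_1\kappa\rfloor$. Note that $\sigma_2\kappa\le\kappa-1<k$.

For $\theta\in[\epsilon,1-\epsilon]$, put $j=\lfloor\kappa\sigma(\theta)\rfloor$ and $i=\lfloor\kappa e^\theta\rfloor$. Then $r\le j<k\le i\le6k$, and
\[
i-1-j\le\kappa e^\theta-\kappa\sigma(\theta)=\kappa|\sigma'(\theta)| .
\]
By the definition of $\gamma_j$, or trivially if $i=k$,
\[
\phi(\kappa e^\theta)-\phi(\kappa)\le\gamma_{\lfloor\kappa\sigma(\theta)\rfloor}\,\kappa|\sigma'(\theta)| .
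\]
Integrate over $\theta$ and substitute $s=\kappa\sigma(\theta)$. By Lemma \ref{growth}(b),
\begin{equation}\label{scale}
\int_\epsilon^{1-\epsilon}\bigl[\phi(\kappa e^\theta)-\phi(\kappa)\bigr]d\theta
\le\int_{\sigma_1\kappa}^{\sigma_2\kappa}\gamma_{\lfloor s\rfloor}\,ds
\le\sum_{j=r}^{k-1}\gamma_j\le\lambda+\beta(\kappa)-\beta(\sigma_1\kappa).
\end{equation}

Now let $n\ge\kappa_0$, and integrate \eqref{scale} against $d\kappa/\kappa$ over $[\kappa_0,n]$. Since $\phi$ is nondecreasing,
\begin{align*}
\int_{\kappa_0}^n\bigl[\phi(\kappa e^\theta)-\phi(\kappa)\bigr]\frac{d\kappa}\kappa
&=\int_n^{ne^\theta}\phi(\kappa)\frac{d\kappa}\kappa-\int_{\kappa_0}^{\kappa_0e^\theta}\phi(\kappa)\frac{d\kappa}\kappa\\
&\ge\theta\,[\phi(n)-\phi(e\kappa_0)] .
\end{align*}
Since $0\le\beta\le\lambda$, the same cancellation shows that the terms in $\beta$ contribute at most $\lambda\ln(1/\sigma_1)$. As $\int_\epsilon^{1-\epsilon}\theta\,d\theta=\frac12-\epsilon$, we obtain
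\[
(\tfrac12-\epsilon)\,[\phi(n)-\phi(e\kappa_0)]\le\lambda\ln(n/\sigma_1).
\]
Combining this with \eqref{reduce} and \eqref{dyadic} gives
\[
u(S)-v(S)\le\lambda\Bigl(\frac{2\ln(n/\sigma_1)}{1-2\epsilon}+3\lceil\log_2(e\kappa_0)\rceil+1\Bigr).
\]
The numbers $\sigma_1$ and $\kappa_0$ depend only on $\epsilon$, which is arbitrary. \qed

\section{Proof of Theorem \ref{sharp}}

Write $u=u_\eta$. The minimum defining $u(S)$ is attained at $\ell(S)=\max\{\max S,\ln s(S)\}$, with $\ln0=-\infty$. In particular $s(S)e^{-\ell(S)}\le1$.

\paragraph{Assumption 1.}
Only submodularity needs comment. Let $A,B$ have equal length, with $\ell(A)\ge\ell(B)$. Then $\ell(A)$ is admissible in the minimum for $A\vee B$, and $\ell(B)$ in the minimum for $A\wedge B$. Put $d=s(A\vee B)-s(A)=s(B)-s(A\wedge B)\ge0$. Then
\[
u(A\vee B)+u(A\wedge B)\le u(A)+u(B)+d\bigl(e^{-\ell(A)}-e^{-\ell(B)}\bigr)\le u(A)+u(B).
\]

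\paragraph{Marginal utilities.}
If $x\le\ell(B)$, then $\ell(B)$ is admissible for $(B,x)$, so
\begin{equation}\label{small}
m(x\mid B)\le\eta\min\{x,1\}\,e^{-\ell(B)}\le\eta .
\end{equation}
Hence $h(y)=u(y)-m(y\mid y)\ge y-\eta$ is unbounded. Also $m(x\mid y)\to0$ as $y\to\infty$, so every instance satisfies Condition F by dominated convergence.

\paragraph{The loss.}
By Lemma \ref{dual} it suffices to show that $\Delta\le\frac12+4\eta$ on every path. We may assume $\mu<\infty$. Steps with $y_t=\infty$ contribute nothing to $\Delta$.

Consider first step $\tau$. If $x_\tau\le y_\tau$, then $m(x_\tau\mid B_\tau)\le\eta$ by \eqref{small}. If $x_\tau>y_\tau$, then \eqref{small} gives $u(B_\tau,x_\tau)=u(S_\tau,y_\tau)\le u(S_\tau)+\eta$. Since $u(B_\tau)\ge\mu$, in both cases
\[
m(x_\tau\mid B_\tau)\le\eta+(u(S_\tau)-\mu)^+ .
\]
Thus $\Delta\le\eta+\sum_{t<\tau}m(x_t\mid B_t)$.

Put $s_t=s(S_t)$ and $\kappa=e^{\mu-1}>1/e$. Minimizing over all real $\ell$ shows that $u(S)\ge1+\ln s(S)$. So \eqref{path} implies $s_{\tau-1}<\kappa$.

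Define a nondecreasing function $P$ on $[0,\infty)$ by $P(\sigma(\theta))=e^{-\theta}$ for $0\le\theta\le1$, and $P=1$ on $[1,\infty)$. Then $P(0)=1/e$ and
\[
\int_0^1P(s)\,ds=\int_0^1\theta\,d\theta=\tfrac12 .
\]

Take $t<\tau$ with $y_t<\infty$, and put $\theta=\ell(B_t)-\ln\kappa$. The inequality $u(B_t)\ge\mu$ reads
\[
s(B_t)e^{-\ell(B_t)}\ge1-\theta .
\]
The left side is at most $1$, so $\theta\ge0$. The inequality also says that $s(B_t)/\kappa\ge\sigma(\theta)$. It follows that $e^{-\theta}\le P(s(B_t)/\kappa)$; when $\theta>1$ this holds because $P\ge1/e$. Now $x_t<y_t\le\ell(B_t)$ and $s(B_t)\le s_{t-1}+\eta$. So by \eqref{small},
\[
m(x_t\mid B_t)\le\frac{s_t-s_{t-1}}{\kappa}\,P\Bigl(\frac{s_{t-1}+\eta}{\kappa}\Bigr).
\]
Summing, and using that $P$ is nondecreasing and at most $1$, we get
\[
\sum_{t<\tau}m(x_t\mid B_t)\le\int_0^1P(s+\eta/\kappa)\,ds\le\tfrac12+\eta/\kappa\le\tfrac12+e\eta .
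\]
Hence $\Delta\le\frac12+(1+e)\eta\le\frac12+4\eta$.

\paragraph{Distance from SPR.}
For $\eta n\ge e$ we have $u(\rep1n)=1+\ln(\eta n)$. An SPR utility has $v(\rep1n)=g(1)+nf(1)$. So the ratio in the theorem tends to $1$ if $f(1)=0$, and to $\infty$ otherwise. \qed

\section{Proof of Theorem \ref{exact}}

Let $\hat v(S)$ denote the right side of \eqref{form}. We first record what follows from the identity
\begin{equation}\label{pairs}
m(x\mid y)=f_2(x)\qquad\text{for all }y\ge x .
\end{equation}
It says that $u=\hat v$ on lists of at most two prizes. So for all $x$ and $y$,
\begin{equation}\label{pairm}
m(x\mid y)=f_2(x)+(h(x)-h(y))^+ .
\end{equation}
It also gives $f_2(x)=m(x\mid y)\le f_2(y)$ for $x\le y$, so that $\hat v$ is SPR.

Clearly (ii) implies (i). We prove that (i) implies \eqref{pairs} and (iii), and that (iii) implies (ii). The last sentence of the theorem then follows: when $\bar y=\infty$ condition (iii) says that $u=\hat v$, and every SPR utility satisfies \eqref{form}.

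\paragraph{(i) implies \eqref{pairs}.}
This is the argument of Lemma 1 of \cite{OW}, applied before any box is opened. Suppose that $y>x$ and $m(x\mid y)<c<m(x\mid x)$. Take one box with sure prize $x$ and cost $c$, and another with sure prize $y$ and cost $m(y\mid x)$. Their reservation values lie in $(x,y]$ and $[0,x]$ respectively. The rule opens the first and earns $u(x)-c$. Opening only the second earns $u(x)-m(x\mid y)$, which is more. This contradicts (i).

\paragraph{(i) implies (iii).}
Put $\pi=\hat v-u$. Raising $x$ to $x'$ increases $\hat v(S,x)$ by $u(\max S,x')-u(\max S,x)$. By \eqref{sub} it increases $u(S,x)$ by no more. So $\pi$ is nonnegative and nondecreasing in each entry. By monotonicity and continuity, it suffices to prove that $\pi(\rep xk,M)=0$ for all $x<\bar y$ and all $k$ and $M$. (If $\bar y=0$, condition (iii) concerns only single prizes and is trivial.)

Suppose instead that $\pi(\rep{x_0}k,M)>0$ for some $x_0<\bar y$. Increase $M$, if necessary, so that $h(M)>h(x_0)$. Then take the least such $k$ for this $x_0$ and $M$; by \eqref{pairs}, $k\ge2$. Fix $H$ with $h(x_0)<H<h(M)$. Since $\pi(\rep0k,M)=0$, by continuity there is an $x\le x_0$ for which
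\[
\epsilon=\pi(\rep xk,M)\quad\text{satisfies}\quad 0<2\epsilon\le H-h(x_0).
\]
Note that $\pi(\rep x{k-1},M)=0$, and that $\epsilon'=\pi(\rep x{k+1})\le\epsilon$.

Take $k+1$ boxes. Box $i$ contains $M$ with probability $p_i$ and $x$ otherwise, where $p_1=\frac13$ and $p_i=\frac12$ for $i>1$. Its cost is
\[
c_i=Ef_2(X_i)+p_i\,(h(M)-H).
\]
By \eqref{pairm}, every initial reservation value equals the least $y$ with $h(y)=H$. If $c_1$ is lowered slightly, the instance stays regular and the rule must open box 1 first. Payoffs change by at most the amount of the reduction. So (i) is contradicted if we show that, at the costs above, it is strictly suboptimal to start with box 1.

After $M$ has been found, opening box $i$ adds at most $Ef_2(X_i)<c_i$ in expectation, so it is best to stop. We therefore need only compare the finitely many policies that follow a nonempty list of boxes until $M$ appears or the list ends. Let $Q$ be the product of $1-p_i$ over the list. The expected sum of $p_i$ over the opened boxes is the probability of finding $M$, namely $1-Q$. So under $\hat v$ the policy earns
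\[
(1-Q)h(M)+Qh(x)-(1-Q)(h(M)-H)=H-Q\,(H-h(x)).
\]
Under $u$ it earns the same if the list has at most $k$ boxes, because $\pi$ vanishes on all its outcomes. Let $Q_0$ be the value of $Q$ for a complete list. A complete list ending with box $i$ earns
\[
H-Q_0\Bigl[H-h(x)+\epsilon'+\frac{p_i}{1-p_i}\,\epsilon\Bigr].
\]
The ratio $p_i/(1-p_i)$ is $\frac12$ for $i=1$, and $1$ otherwise. So a complete list ending with box 1 is strictly better than any complete list starting with it. An incomplete list starting with box 1 has $Q\ge2Q_0$. It too is strictly worse, because $H-h(x)\ge2\epsilon>\epsilon'+\epsilon/2$. This is the required contradiction.

\paragraph{(iii) implies (ii).}
For $x\le\bar y$, identity \eqref{pairs} is part of (iii). For $\bar y<x\le y$ we have $h(x)\le w_y(x)\le h(y)=h(x)$, so that $m(x\mid y)=u(x)-h(x)=f_2(x)$ again. Thus \eqref{pairm} holds. In a regular instance, therefore, $c_i\ge Ef_2(X_i)$ for every $i$.

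Under $\hat v$, we may drop the additive term and replace $c_i$ by $c_i-Ef_2(X_i)\ge0$. This changes neither expected payoffs nor reservation values. By the remark after Lemma \ref{dual}, the rule is optimal for $\hat v$, however ties are broken. If $\bar y=\infty$ then $u=\hat v$ and we are done.

Suppose $\bar y<\infty$. By \eqref{pairm}, $E\,m(X_i\mid\bar y)=Ef_2(X_i)\le c_i$, under both $u$ and $\hat v$. So under either utility all reservation values are at most $\bar y$. Once a prize of at least $\bar y$ is found, no further opening has positive expected gain, so the rule stops and stopping is optimal.

Until then, reservation values and payoffs involve only lists with at most one entry greater than $\bar y$, and on these $u=\hat v$. The two problems thus have the same optimal value, and the rule has the same choices and payoffs in both. Hence it is optimal for $u$. \qed

\end{document}
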